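\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\TV{\mathrm{TV}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}\,}

\title{Parallel Log-Concave Sampling from a Near-Linear Number of Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a parallel algorithm for sampling from a smooth and strongly log-concave distribution on $\R^d$ with a known mode. The algorithm observes neither densities nor gradients. It only presents two points and learns which of them is chosen under the Bradley--Terry model. For a fixed condition number and total variation error, it makes $d\,(\log d)^{O(1)}$ comparisons in $O(\log^3 d)$ rounds. We also show that $\Omega(d)$ comparisons are necessary with any number of rounds. To our knowledge, the two upper bounds were not previously attained together even with exact evaluations of the density. The algorithm has two parts. One converts comparisons into noisy readings of the potential, and the other runs Picard iteration on a derivative-free Langevin chain. The noise is drawn afresh in every round, so the iteration does not converge pathwise. We prove that its output nevertheless has nearly the correct distribution.
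\end{abstract}

\section{Introduction}
\label{int}
Drawing a sample from a density $\pi\propto e^{-f}$ on $\R^d$ is a basic task in statistics and machine learning. Most fast samplers use the gradient of the potential $f$. When it is unavailable, one turns to methods that use only values of $f$, such as the random walk Metropolis algorithm~\cite{alpw} and Langevin algorithms with finite differences~\cite{roy}. Samplers for noisy evaluations have also been studied~\cite{ccdr,roy}.

When $\pi$ describes human preferences, even noisy values may be out of reach. A person can be shown two alternatives $x$ and $y$, and in the Bradley--Terry model~\cite{bt} chooses $x$ with probability $\pi(x)/(\pi(x)+\pi(y))$. Sampling from such answers underlies Markov chain Monte Carlo with people~\cite{sg}, and it has been analyzed on finite domains in~\cite{fkt}. There are two costs: the number of comparisons, and the number of times one has to wait for a batch of answers before preparing the next batch.

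Two lines of work are closest to ours, and each controls one of these costs. In describing them we fix the condition number and the accuracy, and $\tilde O$ hides powers of $\log d$.

The first is based on accept--reject chains. A Bradley--Terry comparison is exactly the acceptance step of Barker's algorithm~\cite{barker}. Its acceptance probability is at least half that of the Metropolis rule, so the conductance analysis of Andrieu et al.~\cite{alpw} gives a sampler with $\tilde O(d)$ comparisons. These comparisons are made one after another. With exact values of $f$, Grazzi and Zanella~\cite{gz} parallelized the Metropolis chain, using about $\sqrt d$ rounds of about $\sqrt d$ evaluations.

The second applies Picard iteration to the Langevin diffusion~\cite{shenlee}. Anari, Chewi and Vuong~\cite{acv} obtained polylogarithmically many rounds with $\tilde O(\sqrt d)$ gradients, which amounts to $\tilde O(d^{3/2})$ exact values. With more gradients, $O(\log d)$ rounds suffice~\cite{zs}, and Dogariu~\cite{dog} showed that $\Omega(\log d)$ rounds are needed with polynomially many queries per round. A recent sequential algorithm~\cite{openai} uses $O(d^{\delta})$ exact gradients for every fixed $\delta>0$, with unrestricted computation. This corresponds to $O(d^{1+\delta})$ exact values in $O(d^\delta)$ rounds. These conversions rely on exact finite differences, which noisy comparisons do not provide.

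These results leave open whether $\tilde O(d)$ comparisons and polylogarithmically many rounds can be achieved by a single algorithm. We answer this question affirmatively. Our contributions are the following.
\begin{enumerate}
\item For condition number $\kappa$ and total variation error $\varepsilon$, we give a sampler that makes $d\,(\kappa\varepsilon^{-1}\log d)^{O(1)}$ comparisons in $O(\kappa^4\log^3d)$ rounds, once $d$ exceeds a fixed power of $\kappa/\varepsilon$. No bound on third derivatives is assumed.
\item We give an analysis of Picard iteration for oracles whose noise cannot be reproduced between rounds. The resulting error in distribution is quadratic in the noise level, whereas the pathwise error is linear.
\item We prove that every sampler needs $\Omega(d)$ comparisons. Thus the dependence of both costs on $d$ is optimal up to logarithmic factors.
\end{enumerate}
The improvement concerns the dimension. The sequential chains above have a better dependence on $\kappa$ and $\varepsilon$.

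Section~\ref{pre} fixes the problem and the notation. Section~\ref{mai} presents the algorithm and states the results, and Section~\ref{con} discusses the remaining questions. The proofs are collected in the appendices.

\section{Preliminaries}
\label{pre}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $N(0,tI)$ on $\R^d$ is $\gamma_t$, and $*$ denotes convolution.

For $\kappa\ge2$, let $\mathcal F_\kappa$ be the class of $C^2$ functions $f:\R^d\to\R$ with
\[
I\preceq\nabla^2f(x)\preceq\kappa I\quad\text{for all }x,\qquad \nabla f(0)=0,\qquad f(0)=0 .
\]
So the mode is known and is placed at the origin. Such functions satisfy $|x|^2\le2f(x)\le\kappa|x|^2$ and $|\nabla f|^2\le2\kappa f$. The target distribution is $\pi\propto e^{-f}$.

\begin{df}[Bradley--Terry oracle]
On a query $(x,y)$, the oracle returns $O_f(x,y)\in\{-1,+1\}$, using fresh randomness, with
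\[
\Pr[O_f(x,y)=+1]=\frac{1}{1+e^{f(x)-f(y)}}=\frac{\pi(x)}{\pi(x)+\pi(y)} .
\]
A round is a batch of queries, all chosen before any of them is answered.
\end{df}

Given $\kappa$ and $\varepsilon\in(0,1/2]$, the goal is to output a point whose law is within total variation distance $\varepsilon$ of $\pi$, for every $f\in\mathcal F_\kappa$.

We use three absolute constants $C_0,C_1,C_2$, each chosen sufficiently large given the preceding ones. In the upper bounds we assume $d\ge(\kappa/\varepsilon)^{C_2}$ and set
\begin{equation}
\label{par}
\begin{gathered}
p=\lceil C_0\log d\rceil,\qquad s=4p^{3/2},\qquad L=C_0\kappa^2,\qquad \tau=\frac1{100L^2},\qquad \sigma^2=\frac{\varepsilon}{4\kappa\sqrt d},\\
\rho=\frac{p^2\sqrt d}{\tau},\qquad B=pL\rho,\qquad \eta=\Big(\frac{\varepsilon}{\kappa p}\Big)^{C_1},\qquad n=\Big\lceil\frac{\tau d}{\eta}\Big\rceil,\qquad h=\frac\tau n .
\end{gathered}
\end{equation}
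The letter $C$ denotes an absolute constant. The letter $\Pi$ denotes a quantity at most $(\kappa p/\varepsilon)^{C}$, with an exponent that does not depend on $C_1$ or $C_2$. Both may change from line to line. The choice of $C_1$ makes $\Pi\sqrt\eta\le\varepsilon/100$, and the choice of $C_2$ makes $\Pi,\eta^{-1}\le d^{1/100}$, wherever these quantities appear. Note that $hd\le\eta$.

\section{Main Results}
\label{mai}
\subsection{Algorithm}
We first describe the sampler in terms of noisy values. A \emph{reading} of a function $g$ at $z$ is a fresh draw from $N(g(z),s^2)$. Section~\ref{btsec} explains how comparisons produce readings of a suitable function $g$. Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, $|\chi|\le2B$ and $\chi(t)=t$ for $|t|\le B$.

\begin{algorithm}[t]
\caption{Parallel sampler}
\label{alg1}
\begin{algorithmic}
\STATE {\bf Initialize:} $x\leftarrow0$.
\FOR{each of $\lceil\tau^{-1}\log d\rceil$ windows}
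\STATE {\bf (Calibration step)} Obtain a surrogate $g$ at $x$ (Definition~\ref{sur}).
\STATE Draw independent $u_j,\xi_j\sim N(0,I)$ for $0\le j<n$. Set $Y^0_j=x$ for $0\le j\le n$.
\FOR{$k=1,\dots,p$}
\STATE {\bf (Reading step)} For all $j<n$ in parallel, take readings $V_j^\pm$ of $g$ at $Y_j^{k-1}\pm\sigma u_j$, and set $c_j=\chi\big((V_j^+-V_j^-)/(2\sigma)\big)$.
\STATE {\bf (Path step)} For $0\le j\le n$, set
\[
Y^k_j=x+\sum_{i<j}\Big(\sqrt{2h-h^2c_i^2}\;\xi_i-hc_iu_i\Big).
\]
\ENDFOR
\STATE Set $x\leftarrow Y_n^p$ if $|Y_n^p|\le\rho$, and $x\leftarrow0$ otherwise.
\ENDFOR
\STATE {\bf Output:} a draw from $N(x,hI)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg1} follows a Langevin diffusion through time windows of length $\tau$, each divided into $n$ steps. The vector $c_ju_j$ is a two-point gradient estimate~\cite{ns}. Its variance is offset by injecting less Gaussian noise, in the spirit of the modified stochastic gradient Langevin algorithm~\cite{vzt}. The square root is defined because $hc_j^2\le4hB^2\le\Pi\eta\le1$. All steps of a window are recomputed together from the previous path, as in the Picard schemes of~\cite{shenlee,acv}.

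The vectors $u_j$ and $\xi_j$ are kept throughout a window, but the noise in the readings is new for every $k$. We take $\sigma$ of order $d^{-1/4}$ so that smoothing $f$ at this scale barely changes $\pi$. The reading noise is divided by $\sigma$, and it leaves consecutive paths roughly $d^{1/4}$ apart, however many iterations are made. This is too large for the usual pathwise analysis.

We use instead that, given the $u_j$ and $\xi_j$, consecutive paths have almost the same \emph{law}. The first-order error therefore cancels, and only a covariance remains. Each coordinate of the path fluctuates by roughly $d^{-1/4}$, and the covariance costs $\sqrt d$ times the square of this number.

\subsection{Convergence under Noisy Readings}
Let $F=f*\gamma_{\sigma^2}$ and $\pi_F\propto e^{-F}$, and define
\[
m=\E_{\pi_F}\sqrt{2f},\qquad \lambda(z)=\big|\sqrt{2f(z)}-m\big| .
\]
The function $\lambda$ is $\sqrt\kappa$-Lipschitz and measures how far $z$ is from the typical level of $f$. It is used only in the analysis.

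\begin{df}[Surrogate]
\label{sur}
A $C^2$ function $g$ is a surrogate at $x$ if $\nabla g(0)=0$ and, for all $z$,
\begin{gather}
\|\nabla^2g(z)\|\le L,\qquad \langle\nabla g(z),z\rangle\ge|z|^2/2,\label{s1}\\
|\nabla g(z)-\nabla f(z)|\le L\eta\,\frac{|z|}{\sqrt d}\,\big(1+\lambda(z)+\lambda(x)\big).\label{s2}
\end{gather}
\end{df}

A surrogate need not be convex, and it may be inaccurate away from the typical level.

\begin{theo}
\label{conv}
Let $f\in\mathcal F_\kappa$. Suppose that in each window $g$ is a surrogate at the current point $x$. It may be random and may depend on $f$ and on the past, but it is fixed before the $u_j$ and $\xi_j$ of that window are drawn. Then the output of Algorithm~\ref{alg1} is within total variation distance $3\varepsilon/4$ of $\pi$.
\end{theo}

Appendix~\ref{pconv} contains the proof. Since $f$ is a surrogate at every point, we obtain the following by taking $g=f$ and adding Gaussian noise to bring the variance up to $s^2$.

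\begin{cor}
Suppose that values of $f\in\mathcal F_\kappa$ are available, either exactly or with independent Gaussian noise of a known variance at most one. Then $\pi$ can be sampled within total variation distance $\varepsilon$ using $d\,(\kappa\varepsilon^{-1}\log d)^{O(1)}$ evaluations in $O(\kappa^4\log^2d)$ rounds.
\end{cor}

\subsection{Extension to the Bradley--Terry Oracle}
\label{btsec}
A single comparison says little about the size of a large difference in $f$. We therefore use the first coordinate axis as a ruler. Let $r(t)=f(te_1)$, which is increasing for $t\ge0$, and let $\mathcal T=[d^{1/6},d]$. Algorithm~\ref{alg2} locates the level of a point on this ruler, and converts positions on the ruler into units of $f$.

The location step is a line search by repeated comparisons, as in~\cite{jnr}. Running many such searches in parallel to assemble an update was proposed for optimization in~\cite{mkk}. The final step of {\sc Read} turns coin flips into a Gaussian by rejection, like the rejection kernels of~\cite{bbh}.

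Measuring the slope of $r$ to relative accuracy $d^{-1/2}$ at one position takes about $d$ comparisons. We can afford only a few positions, so the grid is fine near the current level and becomes geometrically coarser away from it.

\begin{algorithm}[t]
\caption{Readings from comparisons}
\label{alg2}
\begin{algorithmic}
\STATE {\sc Locate}$(z)$:
\STATE Halve $\mathcal T$ a total of $\lceil3\log_2d\rceil$ times. At each midpoint $t$, query $O_f(te_1,z)$ $p$ times. Keep the upper half if most answers are $+1$, and the lower half otherwise. Return the final left endpoint.
\STATE
\STATE {\sc Calibrate}$(x)$:
\STATE Set $\bar t=\text{\sc Locate}(x)$ and $\delta(t)=\min\{1,\ d^{-1/2}+|\log(t/\bar t)|\}$.
\STATE Choose $O(\kappa\eta^{-1}\log d)$ points $t_i\in\mathcal T$ such that every $t\in\mathcal T$ satisfies $\kappa|\log(t/t_i)|\le\eta\,\delta(t)$ for some $i$.
\STATE For each $i$, query $O_f\big(t_ie_1,(t_i+\frac1{\kappa t_i})e_1\big)$ a total of $\lceil p^2\kappa^2d/\eta^2\rceil$ times. Let $\hat\Gamma_i$ be the empirical log-odds of $+1$.
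\STATE Store $\beta(t)=\min_i\kappa t_i\hat\Gamma_i\,e^{\kappa|\log(t/t_i)|}$ and $R(t)=\int_{d^{1/6}}^t\beta$.
\STATE
\STATE {\sc Read}$(z)$:
\STATE Set $t_*=\text{\sc Locate}(z)$. A \emph{coin} is the answer $O_f(te_1,z)$, where $t$ is drawn afresh with $R(t)$ uniform on $[R(t_*)-4p,R(t_*)+4p]$.
\STATE Run $p$ trials in parallel. Each draws $X\sim N(0,1)$ and coins $o_1,\dots,o_p$, and is accepted with probability
\[
\frac12\,\mathbf 1\{|X|\le\sqrt p/2\}\sum_{j=0}^p\frac{(X/\sqrt p)^j}{j!}\,o_1\cdots o_j .
\]
\STATE Return $R(t_*)+sX$ for the first accepted trial.
\end{algorithmic}
\end{algorithm}

If an instruction is undefined, for example because no trial is accepted, the whole sampler stops and outputs $0$.

\begin{lem}
\label{read}
For every $x$, with probability at least $1-d^{-10}$, the result of {\sc Calibrate}$(x)$ and the function $f$ determine a surrogate $g$ at $x$ with the following property. Whenever $d^{1/5}\le|z|\le d^{2/3}$, the law of {\sc Read}$(z)$ is within total variation distance $d^{-10}$ of $N(g(z),s^2)$.
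\end{lem}

This is proved in Appendix~\ref{pread}.

\subsection{Query and Round Complexity}
Combining the two algorithms gives our main result.

\begin{theo}
\label{main}
Let $\kappa\ge2$, $\varepsilon\in(0,1/2]$ and $d\ge(\kappa/\varepsilon)^{C_2}$. Run Algorithm~\ref{alg1} with {\sc Calibrate} and {\sc Read}. For every $f\in\mathcal F_\kappa$, the output is within total variation distance $\varepsilon$ of $\pi$. The algorithm makes at most
\[
d\Big(\frac{\kappa\log d}{\varepsilon}\Big)^{O(1)}\ \text{comparisons}\qquad\text{in}\qquad O(\kappa^4\log^3d)\ \text{rounds}.
\]
\end{theo}

The number of comparisons cannot be reduced by more than logarithmic factors in $d$, even by a fully sequential method.

\begin{theo}
\label{lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. If an algorithm makes at most $K$ comparisons and samples within total variation distance $1/2$ for every $f\in\mathcal F_2$, then $K\ge cd$.
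\end{theo}

Both theorems are proved in Appendix~\ref{pmain}.

\section{Conclusion}
\label{con}
We showed that a well-conditioned log-concave distribution can be sampled from nearly the minimum number of Bradley--Terry comparisons, arranged in polylogarithmically many rounds. The proof rests on the fact that a noisy Picard iteration only has to stabilize in distribution. We have not optimized the exponents or the constants. It remains open whether the number of comparisons can also be made polylogarithmic in $1/\varepsilon$, and whether $O(\log d)$ rounds suffice at a near-linear cost. The best dependence on $\kappa$ is another natural question.

\begin{thebibliography}{99}

\bibitem{acv} N.~Anari, S.~Chewi, and T.-D.~Vuong. Fast parallel sampling under isoperimetry. In {\em COLT}, 2024.

\bibitem{alpw} C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. {\em Ann. Appl. Probab.}, 34, 2024.

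\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{barker} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. {\em Aust. J. Phys.}, 18, 1965.

\bibitem{bt} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. {\em Biometrika}, 39, 1952.

\bibitem{bbh} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In {\em COLT}, 2018.

\bibitem{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. Preprint, 2026.

\bibitem{dog} E.~Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

\bibitem{fkt} D.~Fotakis, A.~Kalavasis, and C.~Tzamos. Perfect sampling from pairwise comparisons. In {\em NeurIPS}, 2022.

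\bibitem{gz} S.~Grazzi and G.~Zanella. Parallel computations for Metropolis Markov chains with Picard maps. Preprint, 2025.

\bibitem{jnr} K.~G. Jamieson, R.~D. Nowak, and B.~Recht. Query complexity of derivative-free optimization. In {\em NIPS}, 2012.

\bibitem{jx} M.~Junge and Q.~Xu. Noncommutative Burkholder/Rosenthal inequalities. {\em Ann. Probab.}, 31, 2003.

\bibitem{mkk} K.~Matsui, W.~Kumagai, and T.~Kanamori. Parallel distributed block coordinate descent methods based on pairwise comparison oracle. arXiv:1409.3912, 2014.

\bibitem{ns} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. {\em Found. Comput. Math.}, 17, 2017.

\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

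\bibitem{rand} N.~Randrianantoanina. Conditioned square functions for noncommutative martingales. {\em Ann. Probab.}, 35, 2007.

\bibitem{roy} A.~Roy, L.~Shen, K.~Balasubramanian, and S.~Ghadimi. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. {\em Bernoulli}, 28, 2022.

\bibitem{sg} A.~Sanborn and T.~Griffiths. Markov chain Monte Carlo with people. In {\em NIPS}, 2007.

\bibitem{shenlee} R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In {\em NeurIPS}, 2019.

\bibitem{tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. {\em Geom. Funct. Anal.}, 6, 1996.

\bibitem{vzt} S.~J. Vollmer, K.~C. Zygalakis, and Y.~W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. {\em JMLR}, 17, 2016.

\bibitem{zs} H.~Zhou and M.~Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. In {\em ICML}, 2025.

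\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{conv}}
\label{pconv}
For a random vector or matrix $Z$, let $\|Z\|_q$ be the $L^q$ norm of its Euclidean or operator norm. For a smooth function $U$, let
\[
M_1(U)=\sup|\nabla U|,\qquad M_2(U)=\sup\|\nabla^2U\|_F .
\]
Let $P_t$ be the semigroup of the diffusion $dZ_t=-\nabla F(Z_t)\,dt+\sqrt2\,dW_t$. Its invariant law is $\pi_F$. We have $I\preceq\nabla^2F\preceq\kappa I$, and all derivatives of $F$ of order at least two are bounded.

Within a window, put $s'=s/(\sqrt2\sigma)$. For independent $u,\xi\sim N(0,I)$ and $\nu\sim N(0,1)$, define
\begin{gather*}
\phi(y,u)=\frac{g(y+\sigma u)-g(y-\sigma u)}{2\sigma},\qquad D=\phi(y,u)+s'\nu,\qquad c=\chi(D),\\
\Delta(y)=\Delta(y;u,\xi,\nu)=\sqrt{2h-h^2c^2}\,\xi-hcu,\qquad b(y)=\frac{\E\Delta(y)}h=-\E[cu].
\end{gather*}
With independent standard normal variables $\nu_j^k$, the iteration is
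\begin{equation}
\label{rec}
Y^k_{j+1}=Y^k_j+\Delta(Y_j^{k-1};u_j,\xi_j,\nu_j^k).
\end{equation}
Let $\mathcal G_j$ be generated by the history up to the choice of $g$ and by all $u_i,\xi_i,\nu_i^k$ with $i<j$. Every $Y_j^k$ is $\mathcal G_j$-measurable, and the variables with index $j$ are independent of $\mathcal G_j$. Since $hc^2\le1$,
\begin{equation}
\label{dc}
\partial\Delta/\partial c=-h(u+\theta\xi)\quad\text{for a scalar $\theta$ with }|\theta|\le1 .
\end{equation}
The proof uses Lemmas~\ref{step}--\ref{smooth}, which follow it.

\begin{proof}[Proof of Theorem~\ref{conv}]
Let $X_0,\dots,X_{N-1}$ list the points $Y_0^p,\dots,Y_{n-1}^p$ of the successive windows, and let $X_N$ be the final value of $x$. Then $X_0=0$ and $Nh\ge\log d$. Put $a_i=\E\lambda(X_i)$, and let $[i]=n\lfloor i/n\rfloor$ be the first index of the window containing $i$.

\emph{One step.} We claim that, for every smooth $U$ and $i<N$,
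\begin{equation}
\label{one}
|\E U(X_{i+1})-\E P_hU(X_i)|\le h\,\Pi\sqrt\eta\,\big\{M_2+M_1(1+a_i+a_{[i]})\big\},
\end{equation}
where $M_l=M_l(U)$. Write $Y=X_i=Y_j^p$ and $Y'=Y_j^{p-1}$. The function $\bar U=U*\gamma_{2h}$ satisfies $M_l(\bar U)\le M_l$. We pass from $U(X_{i+1})$ to $P_hU(Y)$ through
\[
U(Y+\Delta(Y')),\qquad \bar U(Y+hb(Y')),\qquad \bar U(Y-h\nabla F(Y)).
\]

The first passage matters only when $x$ is reset to $0$. By Lemma~\ref{mom}, its expected cost is at most $M_1d^{-40}$. The second costs at most $hM_2\Pi\sqrt\eta$, by Lemma~\ref{step}(iii) applied conditionally on $\mathcal G_j$ and by Lemma~\ref{mom}.

For the last passage, drive the diffusion from $y$ and its Euler step by the same Brownian motion. Gronwall's inequality gives $\E|Z_t-y|\le C(h|\nabla F(y)|+\sqrt{hd})$ for $t\le h$. Hence
\[
|\bar U(y-h\nabla F(y))-P_hU(y)|\le CM_1\kappa h\big(h|\nabla F(y)|+\sqrt{hd}\big).
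\]
Lemma~\ref{mom} gives $\E|\nabla F(Y)|^2+\E|b(Y')|^2\le\Pi d$. So this passage costs at most $hM_1\Pi\sqrt\eta$.

For the remaining passage, Taylor's formula writes the difference as
\[
h\langle\nabla\bar U(Y),b(Y')-b(Y)\rangle+h\langle\nabla\bar U(Y),b(Y)+\nabla F(Y)\rangle
\]
plus a remainder of expected size at most $h^2M_2\Pi d\le hM_2\Pi\eta$. Lemma~\ref{picard} bounds the expectation of the first term.

To bound the second term, let $|y|\le\rho$ and $z=y+\sigma u$. Then $\|f(z)-f(y)\|_2\le\sigma\kappa\rho+C\kappa\sigma^2d\le\Pi\sqrt d$. By Lemma~\ref{smooth}, $\sqrt{d/(2\kappa)}\le m\le2\sqrt d$, so
\[
\lambda(z)\le\frac{|2f(z)-m^2|}m\le\Pi\lambda(y)+\frac{2|f(z)-f(y)|}m,\qquad\|\lambda(z)\|_2\le\Pi(1+\lambda(y)).
\]
Since $\nabla F(y)=\E\nabla f(z)$, Lemma~\ref{step}(ii) and \eqref{s2} give
\[
|b(y)+\nabla F(y)|\le\Pi\eta\,(1+\lambda(y)+\lambda(x)).
\]
By Lemma~\ref{mom}, the event $|Y|>\rho$ contributes at most $d^{-40}$ to $\E|b(Y)+\nabla F(Y)|$. This proves \eqref{one}.

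\emph{Summing the steps.} Let $w$ be either $\lambda$ or the indicator of a measurable set, and put $U_t=P_t(w*\gamma_h)$. Then
\[
\E U_0(X_i)-U_{ih}(0)=\sum_{j<i}\big\{\E U_{(i-j-1)h}(X_{j+1})-\E P_hU_{(i-j-1)h}(X_j)\big\}.
\]
Also $|U_{ih}(0)-\E_{\pi_F}U_0|\le2\sqrt d\,M_1(U_{ih})$, by the invariance of $\pi_F$ and Lemma~\ref{smooth}. Define the finite number
\[
A=\max_{i\le N}\frac{a_i}{1+\sqrt d\,e^{-ih/2}} .
\]
Lemma~\ref{semi} gives $\sum_{l\ge0}hM_2(U_{lh})\le\Pi$ and $\sum_{l\ge0}he^{lh/2}M_1(U_{lh})\le\Pi$. Using \eqref{one} and $(j-[j])h\le1$, we obtain
\begin{equation}
\label{tot}
|\E U_0(X_i)-\E_{\pi_F}U_0|\le2\sqrt d\,M_1(U_{ih})+\Pi\sqrt\eta\,(1+A)\big(1+\sqrt d\,e^{-ih/2}\big).
\end{equation}

First take $w=\lambda$. Then $|U_0-\lambda|\le\sqrt{\kappa hd}\le1$, $\E_{\pi_F}\lambda\le\sqrt\kappa$ and $M_1(U_t)\le\sqrt\kappa e^{-t}$. So \eqref{tot} gives $A\le\Pi+\Pi\sqrt\eta\,A$, and hence $A\le\Pi$.

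Now let $w$ be an indicator and $i=N$. The right side of \eqref{tot} is at most $\Pi d^{-1/2}+\Pi\sqrt\eta\le\varepsilon/4$. The left side is the difference between the probabilities of the set under the output law and under $\pi_F*\gamma_h$. By Lemma~\ref{smooth}, the latter law is within $\varepsilon/2$ of $\pi$.
\end{proof}

The lemmas use the following standard inequalities.
\begin{itemize}
\item If $u\sim N(0,I)$, $H$ is $C^1$ and $\E H(u)=0$, then $\|H(u)\|_q\le C\sqrt q\,\|\nabla H(u)\|_q$ for $q\ge2$~\cite{pisier}. For $q=2$ the factor $C\sqrt q$ may be replaced by $1$. We refer to both forms as the Gaussian Poincar\'e inequality.
\item Every law $\mu$ on $\R^d$ satisfies $W_2^2(\mu,\gamma_1)\le2\,\mathrm{KL}(\mu\|\gamma_1)$~\cite{tal}.
\item Vector martingale differences satisfy Burkholder's inequality $\|\sum_jN_j\|_p\le p\,(\sum_j\|N_j\|_p^2)^{1/2}$.
\item Let $N_j$ be matrix martingale differences with at most $e^p$ rows and columns. Put $V_j=\|\E[N_jN_j^T|\mathcal G_j]\|+\|\E[N_j^TN_j|\mathcal G_j]\|$. Then
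\begin{equation}
\label{nc}
\Big\|\sum_jN_j\Big\|_p\le Cp\Big\{\Big(\sum_j\|V_j\|_{p/2}\Big)^{1/2}+\Big(\sum_j\|N_j\|_p^p\Big)^{1/p}\Big\}.
\end{equation}
This is the noncommutative Burkholder inequality~\cite{jx} with the constant of~\cite{rand}. At this matrix size, the Schatten $p$-norm is within a factor $e$ of the operator norm.
\end{itemize}

\begin{lem}
\label{step}
For a fixed surrogate $g$, the following hold.
\begin{enumerate}
\item[(i)] The map $b$ is $L$-Lipschitz. With the same $(u,\xi,\nu)$ in both terms, $\|\Delta(y)-\Delta(y')\|_2\le CLh\sqrt d\,|y-y'|$.
\item[(ii)] If $|y|\le\rho$, then $|b(y)+\E\nabla g(y+\sigma u)|\le d^{-10}$.
\item[(iii)] For all $y,z$ and smooth $U$,
\[
|\E U(z+\Delta(y))-(U*\gamma_{2h})(z+hb(y))|\le hM_2(U)\,\Pi\sqrt\eta\,\log(d+|y|).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $\phi(y,\cdot)-\phi(y',\cdot)$ is odd and $L|y-y'|$-Lipschitz. Its $L^2$ norm is therefore at most $L|y-y'|$, and its $L^4$ norm is at most $CL|y-y'|$. The same bounds hold for the difference of the two values of $c$. The first claim follows from $|\E[Hu]|\le\|H\|_2$ for scalar $H$. The second follows from \eqref{dc} and H\"older's inequality.

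(ii) The function $\phi(y,\cdot)$ is odd and $|\nabla_u\phi|\le L(|y|+\sigma|u|)$. Thus $\|D\|_p\le C\sqrt p\,L\rho=CB/\sqrt p$, and $\Pr[|D|>B]\le(C/\sqrt p)^p\le d^{-100}$. It follows that $\|\chi(D)-D\|_2\le d^{-10}$. Gaussian integration by parts gives $\E[Du]=\E\nabla g(y+\sigma u)$, which proves the claim.

(iii) The variable $D$ is a scalar function of $u$ observed in Gaussian noise of variance $s'^2\ge1$. Its mutual information with $u$ therefore satisfies
\[
\mathcal I\le\tfrac12\log\big(1+\E\phi^2/s'^2\big)\le C\log(d+|y|).
\]
Apply the transportation inequality to the conditional law of $u$ given $D$. This yields $u'\sim N(0,I)$, independent of $D$, with $\E|u-u'|^2\le2\mathcal I$. We may take $\xi$ independent of $(u,u',D)$. The vector
\[
Z=\sqrt{2h-h^2c^2}\,\xi-hcu'
\]
has law $N(0,2hI)$, since this is its conditional law given $D$. The difference $\zeta=\Delta(y)-hb(y)-Z$ is the centered version of $-hc(u-u')$. So $\E\zeta=0$ and
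\[
\E|\zeta|^2\le8h^2B^2\mathcal I\le h\,\Pi\eta\log(d+|y|).
\]
Let $H(Z)=U(z+hb(y)+Z)$. Taylor's formula and the Gaussian Poincar\'e inequality give
\begin{align*}
|\E H(Z+\zeta)-\E H(Z)|&\le|\E\langle\nabla H(Z)-\E\nabla H(Z),\zeta\rangle|+M_2(U)\,\E|\zeta|^2\\
&\le M_2(U)\big(\sqrt{2h}\,\|\zeta\|_2+\|\zeta\|_2^2\big).\qedhere
\end{align*}
\end{proof}

\begin{lem}
\label{mom}
We have $|b(y)|\le\sqrt d+L|y|$ for all $y$. In every window, $\|Y_j^k\|_p\le C\rho/p$ for all $j$ and $k$. In particular, $\Pr[|Y_j^k|>\rho]\le d^{-100}$.
\end{lem}

\begin{proof}
By Lemma~\ref{step}(ii), $|b(y)+\nabla g(y)|\le L\sigma\sqrt d+d^{-10}\le\sqrt d$ for $|y|\le\rho$. Taking $y=0$ and using Lemma~\ref{step}(i) gives the first claim.

Condition on $\mathcal G_0$, and recall that $|x|\le\rho$. By \eqref{rec}, $Y_j^k-x$ is $h\sum_{i<j}b(Y_i^{k-1})$ plus a martingale. Since $|\Delta|\le\sqrt{2h}(|u|+|\xi|)$, the martingale has $L^p$ norm at most $Cp\sqrt d$. Thus $\ell_k=\max_j\|Y_j^k-x\|_p$ satisfies $\ell_k\le\tau L(|x|+\ell_{k-1})+Cp\sqrt d$. As $\ell_0=0$ and $\tau L\le1/2$,
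\begin{equation}
\label{ell}
\ell_k\le2\tau L|x|+Cp\sqrt d .
\end{equation}
The same decomposition gives
\[
\|Y_n^p-x+\tau\nabla g(x)\|_p\le\tau L\ell_{p-1}+Cp\sqrt d\le\frac\tau{50}|x|+Cp\sqrt d .
\]
By \eqref{s1}, $|x-\tau\nabla g(x)|^2\le(1-\tau+\tau^2L^2)|x|^2$. Hence $\|Y_n^p\|_p\le(1-\tau/4)|x|+Cp\sqrt d$.

Now remove the conditioning. A reset can only reduce the norm, so induction over the windows gives $\|x\|_p\le Cp\sqrt d/\tau=C\rho/p$. The remaining claims follow from \eqref{ell} and Markov's inequality.
\end{proof}

The next lemma is where the first-order effect of the reading noise cancels.

\begin{lem}
\label{picard}
In every window, for every $j$ and every smooth $U$,
\[
\big|\E\langle\nabla U(Y_j^p),\,b(Y_j^{p-1})-b(Y_j^p)\rangle\big|\le M_1(U)\,d^{-10}+M_2(U)\,\Pi\eta .
\]
\end{lem}

\begin{proof}
Condition on $\mathcal G_0$ throughout. Let $\omega=(u_i,\xi_i)_{i<n}$, and let $\E_\nu$ denote expectation over all $\nu_i^k$ with $\omega$ fixed.

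\emph{The conditional means agree.} Write \eqref{rec} as $Y^k=\Phi_k(Y^{k-1})$. For two $(\mathcal G_j)$-adapted paths $Y$ and $\tilde Y$, split $\Phi_k(Y)-\Phi_k(\tilde Y)$ into its drift and martingale parts. Lemma~\ref{step}(i) gives
\[
\max_j\|\Phi_k(Y)_j-\Phi_k(\tilde Y)_j\|_2\le\big(L\tau+CLh\sqrt{nd}\big)\max_j\|Y_j-\tilde Y_j\|_2 .
\]
The factor is at most $1/2$, because $h\sqrt{nd}\le\sqrt\eta$. Now put
\[
\tilde Y=\Phi_p\circ\dots\circ\Phi_2(Y^0),\qquad\text{and note that}\qquad Y^p=\Phi_p\circ\dots\circ\Phi_2(Y^1).
\]
Given $\omega$, the maps $\Phi_k$ are independent and identically distributed. So $\tilde Y$ has the same conditional law as $Y^{p-1}$. By \eqref{ell}, $\max_j\|Y_j^1-Y_j^0\|_2\le d$. Therefore
\begin{equation}
\label{mean}
\E\big|\E_\nu b(Y_j^{p-1})-\E_\nu b(Y_j^p)\big|\le L\,\E|\tilde Y_j-Y_j^p|\le2^{1-p}Ld\le d^{-10}.
\end{equation}

\emph{The fluctuations are small in every direction.} Let $J_j^k$ be the $d\times pn$ Jacobian of $Y_j^k$ with respect to all the variables $\nu_i^l$. Differentiating \eqref{rec} and using \eqref{dc},
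\[
J_{j+1}^k=J_j^k-h\,w_jv_j^TJ_j^{k-1}-hs'\,w_je_{k,j}^T .
\]
Here $w_j=\chi'(D)(u_j+\theta\xi_j)$ and $v_j=\nabla_y\phi(Y_j^{k-1},u_j)$, and $e_{k,j}$ is the coordinate vector of $\nu_j^k$.

Given $\mathcal G_j$, the vector $v_j$ is an odd $L$-Lipschitz function of $u_j$. For every unit vector $e$, we therefore have, conditionally on $\mathcal G_j$,
\[
\|\langle v_j,e\rangle\|_4\le CL,\qquad\|\langle w_j,e\rangle\|_4\le C,\qquad|v_j|\le L|u_j|,\qquad|w_j|\le|u_j|+|\xi_j| .
\]
For $A_j=w_jv_j^T$, H\"older's inequality now gives the conditional bounds
\[
\|\E A_j\|\le CL,\qquad\|\E A_jA_j^T\|+\|\E A_j^TA_j\|\le CL^2d,\qquad\|A_j\|_p\le CLd .
\]
Put $K_k=\max_j\|J_j^k\|_p$. Apply \eqref{nc} to $N_j=h(A_j-\E[A_j|\mathcal G_j])J_j^{k-1}$, and bound the drift part by the triangle inequality. Since $n^{1/p}\le e$,
\[
\Big\|h\sum_{i<j}A_iJ_i^{k-1}\Big\|_p\le\big\{CL\tau+CpL\,(h\sqrt{nd}+hd)\big\}K_{k-1}\le\tfrac12K_{k-1}.
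\]

The matrix with columns $w_i$ is a sum of two standard Gaussian $d\times n$ matrices, each multiplied by a diagonal matrix of norm at most one. Hence $\|\sum_{i<j}w_ie_{k,i}^T\|_p\le C(\sqrt d+\sqrt n)\le C/\sqrt h$. We obtain $K_k\le K_{k-1}/2+Cs'\sqrt h$. As $K_0=0$,
\begin{equation}
\label{jac}
K_k^2\le Chs'^2\le\Pi\eta/\sqrt d\qquad\text{for all }k.
\end{equation}

\emph{Conclusion.} Given $\omega$, the expectation in the lemma is an inner product of means plus a covariance. By \eqref{mean}, the first part contributes at most $M_1(U)d^{-10}$. Write $\Var_\nu Z=\E_\nu|Z-\E_\nu Z|^2$. The Gaussian Poincar\'e inequality in $\nu$ gives
\begin{align*}
\Var_\nu\nabla U(Y_j^p)&\le M_2(U)^2\,\E_\nu\|J_j^p\|^2,\\
\Var_\nu b(Y_j^k)&\le L^2\,\Var_\nu Y_j^k\le L^2d\;\E_\nu\|J_j^k\|^2 .
\end{align*}
By Cauchy--Schwarz, the covariance contributes at most $M_2(U)L\sqrt d\,K_p(K_{p-1}+K_p)$. By \eqref{jac}, this is at most $M_2(U)\Pi\eta$.
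\end{proof}

\begin{lem}
\label{semi}
Let $w$ be $\sqrt\kappa$-Lipschitz or take values in $[0,1]$, and let $U_t=P_t(w*\gamma_h)$. For $t\in\{0,h,2h,\dots\}$,
\[
M_1(U_t)\le\frac{C\sqrt\kappa\,e^{-t}}{\sqrt{\min\{1,t+h\}}},\qquad M_2(U_t)\le\frac{C\kappa^{3/2}e^{-t}}{\min\{1,t+h\}} .
\]
In the Lipschitz case, also $M_1(U_t)\le\sqrt\kappa\,e^{-t}$.
\end{lem}

\begin{proof}
For a bounded scalar or vector function $V$, we have $\|\nabla(V*\gamma_t)\|_F\le\sup|V|/\sqrt t$. Writing $\gamma_h=\gamma_{h/2}*\gamma_{h/2}$ gives the claims at $t=0$.

Since $\nabla^2F\succeq I$, the gradient bound and the reverse Poincar\'e inequality hold~\cite[Chapters 3 and 4]{bgl}:
\[
|\nabla P_tH|\le e^{-t}P_t|\nabla H|,\qquad(e^{2t}-1)|\nabla P_tH|^2\le P_t(H^2).
\]
The first shows that $M_1(U_t)$ is nonincreasing, and that it is at most $\sqrt\kappa e^{-t}$ in the Lipschitz case. The second gives $M_1(U_t)\le(e^{2t}-1)^{-1/2}$ in the bounded case. Summed over components, it also gives $\|\nabla P_tV\|_F\le\sup|V|/\sqrt{2t}$.

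Differentiating the equation for $U_t$ in space and applying Duhamel's formula, we get, for $0<v<t$,
\[
\nabla U_t=P_v\nabla U_{t-v}-\int_0^vP_a\big(\nabla^2F\,\nabla U_{t-a}\big)\,da .
\]
Thus $M_2(U_t)\le M_1(U_{t-v})\big((2v)^{-1/2}+\kappa\sqrt{2v}\big)$. For $t\ge h$, take $v=\min\{1,t\}/2$.
\end{proof}

\begin{lem}
\label{smooth}
We have $\TV(\pi_F*\gamma_h,\pi)\le\kappa\sqrt d\,(\sigma^2+h)\le\varepsilon/2$. Moreover,
\[
\E_{\pi_F}|X|^2\le4d,\qquad\E_{\pi_F}\lambda\le\sqrt\kappa,\qquad d/(2\kappa)\le m^2\le4d .
\]
\end{lem}

\begin{proof}
For $t>0$, let $f_t=f*\gamma_t$ and $\pi_t\propto e^{-f_t}$, and take expectations under $\pi_t$. Integration by parts gives $\E|\nabla f_t|^2=\E\,\tr\nabla^2f_t\le\kappa d$. The integrated Bochner identity and the Brascamp--Lieb inequality~\cite{bgl} give, respectively,
\begin{align*}
\E\big(\tr\nabla^2f_t-|\nabla f_t|^2\big)^2&=\E\|\nabla^2f_t\|_F^2+\E\langle\nabla f_t,\nabla^2f_t\nabla f_t\rangle\le2\kappa^2d,\\
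\Var\big(|\nabla f_t|^2\big)&\le4\,\E\langle\nabla f_t,\nabla^2f_t\nabla f_t\rangle\le4\kappa^2d .
\end{align*}
So $\tr\nabla^2f_t$ has standard deviation at most $4\kappa\sqrt d$. Since
\[
\partial_t\pi_t=-\tfrac12\big(\tr\nabla^2f_t-\E\,\tr\nabla^2f_t\big)\pi_t,
\]
integration over $(0,\sigma^2]$ gives $\TV(\pi_F,\pi)\le\kappa\sqrt d\,\sigma^2$. The Laplacian of $\pi_F$ is $(|\nabla F|^2-\tr\nabla^2F)\pi_F$, which has $L^1$ norm at most $\kappa\sqrt{2d}$. The heat equation then gives $\TV(\pi_F*\gamma_h,\pi_F)\le\kappa\sqrt d\,h$.

Under $\pi_F$, we have $\E\langle X,\nabla F(X)\rangle=d$. By convexity, $\E f\le\E F\le F(0)+d\le2d$, which gives the upper bounds on $\E|X|^2$ and $m^2$. By Cauchy--Schwarz, $\E|X|^2\ge d^2/\E|\nabla F|^2\ge d/\kappa$. The Poincar\'e inequality for $\pi_F$ gives $\E\lambda^2\le\kappa$. Finally, $m^2=2\E f-\E\lambda^2\ge d/\kappa-\kappa\ge d/(2\kappa)$.
\end{proof}

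\section{Proof of Lemma~\ref{read}}
\label{pread}
\begin{proof}
For $t\ge0$, the ruler satisfies $t\le r'(t)\le\kappa t$, $1\le r''(t)\le\kappa$ and $r(t)\le tr'(t)$. Hence $\log r'$ is $\kappa$-Lipschitz as a function of $\log t$, and $\log t$ is $1$-Lipschitz as a function of $\log r$.

\emph{Location.} If $|r(t)-f(z)|\ge1$, the majority at $t$ has the wrong sign with probability at most $e^{-p/10}$. The final interval has length at most $d^{-2}$, so $r$ varies by at most one on it. Therefore, whenever $f(z)\in r(\mathcal T)$,
\begin{equation}
\label{loc}
|r(\text{\sc Locate}(z))-f(z)|\le2
\end{equation}
with probability at least $1-d^{-20}$.

\emph{Calibration.} The required grid exists. Indeed, in the variable $\log t$, the interval $\mathcal T$ splits into $O(\log d)$ pieces on each of which $\delta$ is at least a constant times the length of the piece. It suffices to place $O(\kappa/\eta)$ equally spaced points in each piece.

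Let $\Gamma_i=r(t_i+1/(\kappa t_i))-r(t_i)$ be the true log-odds. Taylor's formula gives
\[
1\le\frac{\kappa t_i\Gamma_i}{r'(t_i)}\le1+t_i^{-2},\qquad\frac1\kappa\le\Gamma_i\le2 .
\]
By Hoeffding's inequality, with probability at least $1-d^{-20}$ we have $|\log(\hat\Gamma_i/\Gamma_i)|\le\eta/\sqrt d$ for all $i$. Assume this event. If $f(x)\in r(\mathcal T)$, assume also \eqref{loc} for $z=x$.

Every term in the minimum defining $\beta(t)$ is at least $r'(t)e^{-\eta/\sqrt d}$. Using the grid point assigned to $t$ for the upper bound, we obtain
\begin{equation}
\label{cal}
\Big|\frac{\beta(t)}{r'(t)}-1\Big|\le C\big(\eta\,\delta(t)+t^{-2}\big)\le C\eta\qquad(t\in\mathcal T).
\end{equation}

\emph{The surrogate.} Define $Q(r(t))=R(t)$ for $t\in\mathcal T$. Extend $Q$ to a $C^1$ function on $\R$ that is affine on both sides of $r(\mathcal T)$. Let $\ell$ be a standard logistic random variable, and put
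\[
\psi(v)=\E\,Q(v+\ell),\qquad g=\psi\circ f .
\]
Since $Q'(r(t))=\beta(t)/r'(t)$, we have $Q',\psi'\in[1/2,2]$. On $r(\mathcal T)\subset[1,\infty)$, the function $\log Q'(v)$ is $2\kappa$-Lipschitz in $\log v$. So $|Q''(v)|\le8\kappa/(1+|v|)$ almost everywhere on $\R$. As $1+|v|\le(1+|v+\ell|)(1+|\ell|)$, we get $|\psi''(v)|\le C\kappa/(1+|v|)$. Now
\[
\nabla g=\psi'(f)\nabla f,\qquad\nabla^2g=\psi'(f)\nabla^2f+\psi''(f)\nabla f\,\nabla f^T .
\]
Together with $|\nabla f|^2\le2\kappa f$, this proves $\nabla g(0)=0$ and \eqref{s1}.

For \eqref{s2}, put $\Lambda(v)=|\sqrt{2\max\{v,0\}}-m|$. We claim that
\begin{equation}
\label{qq}
|Q'(v)-1|\le\frac{C\eta}m\big(1+\Lambda(v)+\lambda(x)\big)\qquad(v\in\R).
\end{equation}
If $\Lambda(v)+\lambda(x)\ge m/2$, this follows from $|Q'-1|\le C\eta$. Otherwise both $v$ and $f(x)$ lie in $[m^2/8,9m^2/8]$, which is contained in $r(\mathcal T)$ by Lemma~\ref{smooth}. Write $v=r(t)$. Then $t^{-2}\le8\kappa^2/d\le\eta/m$ and $d^{-1/2}\le2/m$. By \eqref{loc},
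\[
|\log(t/\bar t)|\le|\log(v/r(\bar t))|\le\frac Cm\big(1+\Lambda(v)+\lambda(x)\big).
\]
So \eqref{qq} follows from \eqref{cal}.

Apply \eqref{qq} at $v=f(z)+\ell$, where $\Lambda(v)\le\lambda(z)+\sqrt{2|\ell|}$, and average over $\ell$. Multiplying by $|\nabla f(z)|\le\kappa|z|$ and using $1/m\le\sqrt{2\kappa/d}$ gives \eqref{s2}.

\emph{The readings.} Let $d^{1/5}\le|z|\le d^{2/3}$. Then $f(z)$ lies in $r(\mathcal T)$ at distance more than $10p$ from its endpoints. Condition on a value of $t_*$ satisfying \eqref{loc}. The interval $\mathcal J=[R(t_*)-4p,R(t_*)+4p]$ is then contained in $R(\mathcal T)$.

Let $\mu\in[-1,1]$ be the mean of a coin. A comparison at $t$ returns $+1$ with probability
\[
\Pr[f(z)+\ell>r(t)]=\Pr[Q(f(z)+\ell)>R(t)].
\]
Averaging over $R(t)$ uniform in $\mathcal J$ shows that $R(t_*)+4p\mu$ is the expectation of $Q(f(z)+\ell)$ clipped to $\mathcal J$. Since $|Q(f(z)+\ell)-R(t_*)|\le2|\ell|+4$, the logistic tail gives
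\begin{equation}
\label{bias}
|R(t_*)+4p\mu-g(z)|\le e^{-p}.
\end{equation}

For $|X|\le\sqrt p/2$, the sum in the acceptance rule lies in $[2-\sqrt e,\sqrt e]$, so the rule defines a probability. Its mean over the independent coins is $\frac12e^{\mu X/\sqrt p}$, up to an additive error of $2^{-p}$. Each trial is thus accepted with probability at least $1/4$. An accepted $X$ is within total variation distance $C2^{-p}$ of $N(\mu/\sqrt p,1)$ conditioned on $|X|\le\sqrt p/2$.

The conditioning and the event that all trials fail together cost at most $Ce^{-p/10}$. So the returned value is within $Ce^{-p/10}$ of $N(R(t_*)+4p\mu,s^2)$. Combining this with \eqref{bias} and the failure probability of \eqref{loc} proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{main} and~\ref{lower}}
\label{pmain}
\begin{proof}[Proof of Theorem~\ref{main}]
Consider an ideal run that calls {\sc Calibrate} in each window and then receives exact Gaussian readings of $g$. Here $g$ is the surrogate of Lemma~\ref{read} if calibration succeeds, and $g=f$ otherwise. By Theorem~\ref{conv}, its output is within $3\varepsilon/4$ of $\pi$.

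The ideal run takes at most $d^2$ readings, each at a point $z=Y_j^{k-1}\pm\sigma u_j$. By Lemma~\ref{mom}, $|z|\le\rho+2\sigma\sqrt d\le d^{2/3}$ except with probability $2d^{-100}$. The vector $u_j$ is independent of $Y_j^{k-1}$, and among balls of a given radius the centered one has the largest Gaussian measure. Hence $|z|\ge\sigma\sqrt d/2\ge d^{1/5}$ except with probability $e^{-d/C}$.

Couple the real and ideal runs, using Lemma~\ref{read} for each reading, until their first discrepancy. By a union bound, they differ with probability at most $d^{-7}\le\varepsilon/4$. This proves the accuracy claim.

There are $O(\kappa^4\log d)$ windows. Each has one calibration, with at most $\Pi\eta^{-3}d$ comparisons, and $2pn$ readings, with $O(p^2)$ comparisons each. The total is $d(\kappa\varepsilon^{-1}\log d)^{O(1)}$. The calibration and each of the $p$ reading steps take $O(\log d)$ rounds, so there are $O(\kappa^4\log^3d)$ rounds in all.
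\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\mu$ be the output law of the algorithm when all answers are replaced by independent fair signs. For fixed internal randomness, every complete transcript has probability at least $2^{-K}$ under fair signs. So, for every $f$ and every measurable set $S$,
\begin{equation}
\label{dom}
\Pr\nolimits_f[\text{output}\in S]\le2^K\mu(S).
\end{equation}

For $a\in\{1,2\}^d$, let $f_a(x)=\frac12\sum_ia_ix_i^2\in\mathcal F_2$, with density $\pi_a$. Let $\bar\pi=2^{-d}\sum_a\pi_a$, which is also a product density. Under $\pi_a$, the variable $\log(\pi_a/\bar\pi)$ is a sum of $d$ independent terms with bounded variances. Their means are two fixed positive relative entropies, and so are at least $2c'$ for an absolute constant $c'>0$. By Chebyshev's inequality, the set
\[
S_a=\{x:\pi_a(x)\ge e^{c'd}\,\bar\pi(x)\}
\]
has $\pi_a(S_a)\ge3/4$ for large $d$. A valid sampler therefore lands in $S_a$ with probability at least $1/4$ when $f=f_a$.

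By Markov's inequality, each $x$ belongs to $S_a$ for at most a fraction $e^{-c'd}$ of the vectors $a$. Averaging \eqref{dom} over $a$ gives $1/4\le2^Ke^{-c'd}$, and the claim follows.
\end{proof}

\end{document}
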